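# Link Augmentation on Confluent Trees in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Management traffic in a provider's network reaches a gateway along a tree, and congestion is relieved by buying direct links from routers to the gateway. Bhatia, Immorlica, Kimbrel, Mirrokni, Naor and Schieber gave a fully polynomial-time approximation scheme (FPTAS) for finding the cheapest links that allow all traffic to be routed confluently. Their analysis yields $O(n^6/\epsilon^2)$ operations on a tree with $n$ vertices. We give a deterministic scheme that uses $O(n\epsilon^{-2}\log^7 n)$ operations. It applies to all trees, with arbitrary demands, capacities and prices, and it violates no capacity.

We also study throughput maximization on trees under a budget. When demands may be served in part, we give an FPTAS that is near-linear in $n$. When each demand must be served entirely or not at all, we give a PTAS that respects both the budget and the capacities, which answers a question of Bhatia et al. Its running time is $n^{1/\epsilon}\,\mathrm{poly}(n,1/\epsilon)$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor.

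## 1 Introduction

The routers of a service provider continually send alarms, measurements and billing records to a management gateway. A router forwards all of this traffic to a single next hop, so the flow is *confluent* and its routes form a tree rooted at the gateway. When edges of the tree are overloaded, the provider can buy tunnels, or *links*, that lead from selected routers straight to the gateway. A link can serve routers below it. It can also serve routers elsewhere in the tree, by reversing the flow on some edges. Bhatia et al. [3] formulated the problem of buying the cheapest sufficient set of links. They showed that it is weakly NP-hard on trees and that it has an FPTAS there.

We ask how fast such a scheme can be. The natural dynamic program records, for each subtree and each price, the least flow that must leave the subtree. If prices are rounded at every vertex, errors accumulate with depth. A deep tree then needs tables of about $n/\epsilon$ entries at each of $n$ vertices.

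The usual remedy is to combine parts of the tree in a balanced order, but hard capacities get in the way. A segment in the middle of a long path meets the rest of the tree in two flows. Either flow can run in either direction, and neither may be rounded. We show that such segments can nevertheless be summarized compactly.

### 1.1 Related work

The closest work is [3]. Its Theorem 5 is an FPTAS for the minimum cost problem. That scheme solves $n$ dynamic programs with $n$ tables of size $O(n^2/\epsilon)$ each, which amounts to $O(n^6/\epsilon^2)$ operations. Better scaling lowers the exponent of $n$, but does not remove the quadratic obstacle described above. Theorem 7 of [3] is an FPTAS for the budgeted problem with partial service. The conclusion of [3] asks for a PTAS for all-or-nothing service with a hard budget and hard capacities. We know of no earlier subquadratic scheme for either of the first two problems on general trees, and of no earlier answer to this question.

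Confluent flows in general graphs are studied in [5, 16]. Dressler and Strehler [6] give an FPTAS for maximum confluent flow in graphs of bounded treewidth, without a budget. For the related problem of partitioning a capacitated tree with supplies and demands, Kawabata and Nishizeki [13] give a linear-time feasibility test and an FPTAS for maximizing the demand served. Ito et al. [11] give an FPTAS for a version in which one pays to delete or reverse edges.

On a caterpillar whose links serve only their own leaves, no flow is ever reversed, and the problem becomes job sequencing with deadlines. Gens and Levner [8] approximate that problem in time $O(n^2/\epsilon+n^2\log n)$. Gao, Birge and Gupta [7] study its maximization form.

We use several known tools:

- The signed-flow recurrence comes from [3], and the bottleneck estimate of the optimum follows [8].
- Heavy paths are due to Sleator and Tarjan [17]. Path decompositions were used to speed up a knapsack-like problem on trees in [2].
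- Balanced merging of geometrically rounded tables is standard for knapsack; see [4].
- Section 4 uses top trees [1], the description of a network by its terminal cut values [9], and partial enumeration [15].

Our lower bound is in the spirit of those for two-dimensional knapsack [12, 14].

### 1.2 Our results

Throughout, the network is a tree and all links end at the root. Running times count arithmetic operations and comparisons.

Our main result, in Section 3, is a $(1+\epsilon)$-approximation for the minimum cost problem in time $O(n\epsilon^{-2}\log^7 n)$ (Theorem 2). The dependence on $n$ is optimal up to logarithmic factors. The proof has two main steps.

1. We ignore the capacities for upward flow along a path. A segment of $m$ vertices then has a summary made of $3m$ pairs of short lists, however often the flow changes direction inside it.
2. We restore the ignored capacities by turning them into lower bounds on price. A solution may now be rounded at every vertex of the path, but each unit of its price is charged for only $O(\log n)$ of these roundings.

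Section 4 treats the budgeted problems. For partial service we obtain an FPTAS with running time $n\epsilon^{-8}\,\mathrm{polylog}(n/\epsilon)$ (Theorem 3). For all-or-nothing service we obtain a PTAS, even with arbitrary profits (Theorem 4). Section 2 shows that this last problem has no FPTAS unless P = NP, and that it needs an exponent $\Omega(1/\epsilon)$ under the Exponential Time Hypothesis (Theorem 1).

## 2 Preliminaries and hardness

Let $T$ be a tree with $n\ge2$ vertices and root $r$, and let $T_v$ be the subtree rooted at $v$. Each vertex $v\ne r$ has a demand $s_v$, an edge of capacity $u_v$ to its parent, and a possible link to $r$ with capacity $c_v$ and price $p_v$. All these numbers are nonnegative. We forbid a link by setting $c_v=0$. We write $x^+=\max(x,0)$ and assume $0<\epsilon\le1$.

We use the confluent flow formulation of [3, Definition 3]. Let $f_v$ be the flow from $v$ to its parent, which is negative if it runs downward. Let $g_v$ be the flow on the link of $v$.

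**Definition 1** *A partial solution at $v$ assigns flows so that every $y\in T_v$ satisfies*
$$f_y+g_y=s_y+\sum_{w\text{ child of }y}f_w,\qquad |f_y|\le u_y,\qquad 0\le g_y\le c_y,$$
*and at most one of the numbers $f_y$, $g_y$ and $-f_w$ (for $w$ a child of $y$) is positive. Its price is the sum of $p_y$ over all $y$ with $g_y>0$. Its value is $f_v$. A solution consists of a partial solution of nonnegative value at each child of $r$.*

**Definition 2** *The network augmentation problem asks for a solution of minimum price. In the two budgeted problems, the price must be at most a given $B$, and demands may be reduced.*

- *With partial service, each $s_v$ may be replaced by any number in $[0,s_v]$. We maximize the sum of these numbers.*
- *With all-or-nothing service, each $s_v$ is either kept, which earns a profit $\omega_v\ge0$, or replaced by $0$. We maximize the total profit.*

The question in [3] concerns the case $\omega_v=s_v$. We first show what cannot be achieved in that case.

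We use the following consequence of the Exponential Time Hypothesis (ETH). There is a constant $c_0>0$ such that Subset Sum with $m$ numbers cannot be solved in time $2^{c_0m}$ times a polynomial in the input length. This follows from the sparsification lemma [10] and the textbook reduction from 3-SAT; see [12].

**Theorem 1** *Consider the all-or-nothing problem with $\omega_v=s_v$, on trees with at most one vertex of degree greater than two. It has no FPTAS unless P = NP. Under ETH, there is a constant $c>0$ such that, for every sufficiently small fixed $\epsilon$, no $(1-\epsilon)$-approximation runs in time $O(N^{c/\epsilon})$, where $N$ is the input length.*

**Proof:** Take a Subset Sum instance with $m$ positive integers of total $Z$ and target $t\le Z$. Split the integers into $k$ groups of size at most $\lceil m/k\rceil$. Let $z_{i,1}>\dots>z_{i,q_i}$ be the subset sums of group $i$. Put $Q=4k(Z+1)$ and $B=kZ-t$.

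The root has a single child, the *hub*, which has no demand. The edge from the hub to the root has capacity $kQ+t$. For each $i$, a path $v_{i,1},\dots,v_{i,q_i+1}$ descends from the hub, using edges of capacity $Q+Z$. For $j\le q_i$:

- vertex $v_{i,j}$ has demand $Q+z_{i,j}$;
- vertex $v_{i,j+1}$ has a link of capacity $Q-1$ and price $Z-z_{i,j}$.

There are no other links. The last vertex of each path, its *terminal*, has demand $Q-1$.

Suppose that $\sum_i z_{i,j_i}=t$. Route each $v_{i,j_i}$ through the hub, and route the $i$th terminal through the link at $v_{i,j_i+1}$. This costs $B$ and earns at least $2k(Q-1)$.

Conversely, suppose that a solution within budget serves at least $2k$ positive demands. Links can carry only terminals. The edge above the hub carries at most $k$ demands, because $(k+1)(Q-1)>kQ+t$. Hence all $k$ terminals use links, and $k$ other demands pass from the hub to $r$.

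Since $2Q>Q+Z$, each path supplies exactly one of these other demands, say at $v_{i,j_i}$. By confluence, the $i$th terminal uses a link on its own path, strictly below $v_{i,j_i}$. That link costs at least $Z-z_{i,j_i}$. The budget therefore gives $\sum_i z_{i,j_i}\ge t$, while the edge above the hub gives $\sum_i z_{i,j_i}\le t$. So the Subset Sum instance is a yes-instance.

A no-instance thus has optimum at most
$$(2k-1)(Q+Z)<\Bigl(1-\frac1{4k}\Bigr)2k(Q-1),$$
and a $(1-\frac1{4k})$-approximation decides the instance. Taking $k=m$ proves the first claim.

For the second claim, take $c=c_0/8$ and $k=\lfloor1/(4\epsilon)\rfloor$, with $\epsilon$ so small that $k\ge1/c_0$. Then $c/\epsilon\le c_0k$. Up to polynomial factors, both $N$ and the time to build the tree are at most $2^{m/k}$. We would therefore solve Subset Sum in time $2^{c_0m}$ times a polynomial. □

## 3 Routing all flow at minimum cost

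We work with sets of pairs $(\rho,x)$, where $\rho$ is a price and $x$ is a value. A pair *dominates* another if it is no larger in either coordinate. A set $X'$ *$\alpha$-approximates* a set $X$ if the following two conditions hold.

- *Soundness:* every pair of $X'$ is dominated by a pair of $X$.
- *Completeness:* for every $(\rho,x)\in X$, some pair of $X'$ dominates $(\alpha\rho,x)$.

Let $X\oplus Y$ be the set of coordinatewise sums, and let $X^+=\{(\rho,x^+):(\rho,x)\in X\}$. These two operations and unions preserve $\alpha$-approximation. The factors of successive approximations multiply.

**The recurrence.** Let $F_v$ be the set of price–value pairs of partial solutions at $v$. For $v\ne r$, call one child $h$ with a largest subtree *heavy*, and call the other children *light*. If $v$ is a leaf, put $F_h=\{(0,0)\}$. Define the associative product
$$(G,H)*(G',H')=\bigl(G\oplus G',\ (G\oplus H')\cup(H\oplus G')\bigr).$$
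Let $(G_v,H_v)$ be the product of $(\{(0,s_v)\},\{(p_v,s_v-c_v)\})$ and of the factors $(F_w^+,F_w)$ for all light children $w$.

Thus $G_v$ collects the flow from $v$ and its light children, and its values are nonnegative. In $H_v$, either the link of $v$ or one light child is chosen as the outlet of $v$.

A *move* at $v$ adds $\pi$ to the price and changes the value $x$ in one of three ways.

| Move | $(\pi,a)$ taken from | New value | Permitted if the new value is |
|---|---|---|---|
| up | $G_v$ | $x^++a$ | at most $u_v$ |
| side | $H_v$ | $\max(x^++a,-u_v)$ | at most $0$ |
| down | $G_v$ | $\max(x+a,-u_v)$ | at most $0$ |

Moves are *monotone*: decreasing $x$ or $a$ keeps a move permitted and does not increase the new value.

**Lemma 1** *The pairs obtained by applying a permitted move to a pair of $F_h$ form a $1$-approximation of $F_v$.*

**Proof:** Consider a partial solution at $v$. If $v$ sends flow to its link or to a light child, use the corresponding side move. If it sends flow to $h$, use a down move. Otherwise use an up move. By conservation and the capacity bounds, the move is permitted and gives the same price and a value at most $f_v$. This proves completeness.

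For soundness, observe that a negative value $f_w$ can be raised to any number in $[f_w,0]$ without increasing the price. Indeed, the flow entering $w$ from above continues down a path to a link. By confluence, every edge of this path and the link carry at least $|f_w|$, so we can subtract flow along them.

Now take a permitted move with result $y$. For each child other than the outlet, raise its value to zero if it is negative. For an up move, setting $f_v=y$ and $g_v=0$ then gives a partial solution.

For the other moves we have $y\le0$, and the outlet of a down move is $h$. Let $b\ge0$ be the sum of $s_v$ and the flows from the children other than the outlet, and set $f_v=y$. If the outlet is the link, set $g_v=b-y$, which lies in $[0,c_v]$. If the outlet is a child of value $x'$, raise that value to $y-b$, which lies in $[x',0]$. □

If all prices are zero, each set can be replaced by its best pair. Lemma 1 then decides in $O(n)$ time whether a given set of links suffices, and one pass from the top finds the flows. It is therefore enough to choose the links.

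**Rounding.** We will scale the prices to integers. Put
$$\ell=\lfloor\log_2n\rfloor+1,\qquad \delta=\frac{\epsilon}{60\ell^2},\qquad M=\frac{8n^2}{\epsilon}.$$
Let $\Gamma$ be the grid that starts at $0$ and in which $z$ is followed by $\lfloor(1+\delta)(z+1)\rfloor$. For an integer $\rho\ge0$, let $\langle\rho\rangle$ be the least grid point that is at least $\rho$. Then $\rho\le\langle\rho\rangle\le(1+\delta)\rho$. To *round* a set of pairs, replace each price $\rho$ by $\langle\rho\rangle$ and keep the smallest value for each price. Values are never rounded.

The successor of a grid point $z$ is at least $\max(z+1,(1+\delta)z)$. Hence
$$L:=\max(\ell,|\Gamma\cap[0,M]|)=O(\delta^{-1}\log(2+\delta M))=O(\epsilon^{-1}\log^3n).$$

Prices never decrease as objects are combined, so an object of price above $M$ will have no effect on objects of price at most $M$. The algorithm discards all objects of price above $M$. We prove the approximation guarantees as if they were kept, and check at the end that the output has price at most $M$.

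All roundings are applied to increasing sequences of $O(L)$ prices, at a cost of $O(L)$ per sequence, by merging with $\Gamma$. In particular, a rounded product $*$ takes time $O(L^2)$.

**A single path.** Number the vertices of a maximal path of heavy edges $1,\dots,m$, starting from its leaf. Suppose that we are given rounded tables $G_k,H_k$ for these vertices, where the values in $G_k$ are nonnegative. Moves now refer to these tables.

A *run* over $(i,j]$ from $x$ is a sequence of permitted moves at $i+1,\dots,j$ that starts with value $x$. A *run to $j$* is a run over $(0,j]$ from $0$. In a *relaxed run*, up moves are always permitted. A relaxed run is a run exactly when its value after each step $k$ is at most $u_k$.

An interval $(i,j]\subseteq(0,m]$ is *dyadic* if $j-i$ is a power of two that divides $i$. There are at most $2m$ dyadic intervals, and they have at most $\ell$ different lengths.

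**Lemma 2** *After $O(mL^2\ell)$ preprocessing time, the following query takes time $O(L)$. Given a dyadic interval $I$ and a number $x$, return a set $J_I(x)$ of $O(L)$ pairs that $(1+\delta)^{2\ell}$-approximates the set of prices and final values of relaxed runs over $I$ from $x$.*

**Proof:** We use two kinds of nondecreasing maps, each specified by a *knee* $(t,b)$:
$$\mathrm{ramp}_{t,b}(x)=b+(x-t)^+,\qquad \mathrm{gate}_{t,b}(x)=\begin{cases}b&\text{if }x\le t,\\ \infty&\text{if }x>t.\end{cases}$$
Both kinds send $\infty$ to $\infty$. For such a map $\phi$, put $\phi^{-1}(y)=\max\{x:\phi(x)\le y\}$. If $y\ge b$, this equals $t+y-b$ for a ramp and $t$ for a gate. If $y<b$, we take it to be $-\infty$.

*Step 1: relaxed runs as walks.* Introduce two states, $\uparrow$ and $\downarrow$. At vertex $k$ there are the following arcs, each of price $\pi$.

| States | $(\pi,a)$ taken from | Map | Move represented |
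|---|---|---|---|
| $\uparrow$ to $\uparrow$ | $G_k$ | $\mathrm{ramp}_{-a,\,0}$ | up |
| $\uparrow$ to $\downarrow$ | $H_k$ | $\mathrm{ramp}_{-u_k-a,\,-u_k}$ | side |
| $\downarrow$ to $\downarrow$ | $G_k$ | $\mathrm{ramp}_{-u_k-a,\,-u_k}$ | down |
| $\downarrow$ to $\uparrow$ | $G_k$ | $\mathrm{gate}_{0,\,a}$ | up |
| $\downarrow$ to $\downarrow$ | $H_k$ | $\mathrm{gate}_{0,\,\max(a,-u_k)}$ | side |

A *walk* over $I$ takes one arc at each vertex of $I$, with matching states. Its price is the sum of the prices of its arcs, and its map is the composition of their maps. Call a finite value *proper* if it is nonnegative in state $\uparrow$, or nonpositive in state $\downarrow$. Given $x$, start in state $\uparrow$ if $x\ge0$ and in state $\downarrow$ otherwise.

A walk that ends with a proper value is proper throughout. To see this, note that values in state $\uparrow$ are never negative. A positive value in state $\downarrow$ can stay finite only by using the third row, and then it stays positive and in state $\downarrow$. Between proper values, each arc acts as the move in the last column. So such a walk is a relaxed run.

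Conversely, take a relaxed run. A down move from a value $x\ge0$ has $x=a=0$, so we may replace it by an up move. Assign state $\uparrow$ after up moves and state $\downarrow$ after all other moves. This gives a walk with the same price and the same values, all of them proper.

*Step 2: summaries.* A *piece* consists of an initial state, a final state, a price, and a ramp or a gate. A family of pieces is an *$\alpha$-summary* of $I$ if the following conditions hold, where we only compare pieces and walks that have the same initial and final states.

- For each piece there is a walk over $I$ whose price is no larger and whose map is pointwise no larger.
- For each walk over $I$ whose map is not identically $\infty$, there is a piece whose price is at most $\alpha$ times as large and whose map is pointwise no larger.

We store pieces in *bundles*. A bundle has a kind (ramp or gate), an input list of triples $(\sigma,\rho,t)$, and an output list of triples $(\sigma',\rho',b)$. Each choice of one triple from each list represents a piece of that kind from state $\sigma$ to state $\sigma'$, with price $\rho+\rho'$ and knee $(t,b)$.

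To round a list, round its prices up to $\Gamma$. Then, for each state and price, keep the largest $t$ in an input list, or the smallest $b$ in an output list. These choices give the pointwise smallest maps, and they leave at most $2L$ triples.

Three bundles represent the arcs at one vertex exactly. The first holds row 1, whose arcs share the output triple $(\uparrow,0,0)$. The second holds rows 2 and 3, which share the output triple $(\downarrow,0,-u_k)$. The third holds rows 4 and 5, which share the input triple $(\downarrow,0,0)$.

*Step 3: queries.* A *class* of a summary is specified by a kind, an initial state, a final state and a level $\rho\in\Gamma$. It contains the pieces of that kind, with those states, whose price is at most $\rho$. There are $O(L)$ classes. A *forward query* at $x$ returns $\min_\phi\phi(x)$ for every class. A *backward query* at $y$ returns $\max_\phi\phi^{-1}(y)$ for every class. Both also return pieces attaining these values.

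For a summary with $q\le3n$ bundles, both queries take time $O(L)$ after $O(qL^2)$ preprocessing. Sort all input triples by $t$. For each input triple and each class, find the eligible output triple of the same bundle with the smallest $b$. A scan of the output list does this in time $O(L)$ per input triple. For each class, store the suffix minima of $b$ and the prefix minima of $b-t$ in the sorted order. The answer at $x$ is
$$\min_{t\ge x}b\quad\text{for gates},\qquad \min\Bigl(\min_{t\ge x}b,\ x+\min_{t<x}(b-t)\Bigr)\quad\text{for ramps}.$$
A single binary search serves all classes, and $\log(qL)=O(L)$.

For backward queries, sort the output triples by $b$ and find the partners with the largest $t$. The answer at $y$ is $\max_{b\le y}t$ for gates and $y+\max_{b\le y}(t-b)$ for ramps.

*Step 4: merging.* Suppose that $I_1$ is immediately followed by $I_2$, and that we have $\alpha$-summaries of both. Each old bundle gives one new bundle of the same kind.

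- A bundle of $I_1$ keeps its input list. For each output triple $(\sigma,\rho,b)$, make a forward query to $I_2$ at $b$. A class from $\sigma$ to $\sigma'$, of level $\rho'$ and with finite answer $y$, contributes $(\sigma',\rho+\rho',y)$ to the new output list.
- A bundle of $I_2$ keeps its output list. For each input triple $(\sigma,\rho,t)$, make a backward query to $I_1$ at $t$. A class from $\sigma'$ to $\sigma$, of level $\rho'$ and with finite answer $x$, contributes $(\sigma',\rho+\rho',x)$ to the new input list.

Gate bundles use classes of both kinds, while ramp bundles use only ramp classes. Finally, round the new lists. We claim that the result is a $(1+\delta)^2\alpha$-summary of $I_1\cup I_2$.

Every new piece comes from a piece $\phi$ of $I_1$ and a piece $\psi$ of $I_2$ with matching states. Its price is at least the sum of theirs, and its knee $(t,b)$ satisfies $\psi(\phi(t))\le b$. Since $\psi\circ\phi$ is nondecreasing, $\psi\circ\phi\le\mathrm{gate}_{t,b}$. If both maps are ramps, then $\psi\circ\phi$ is also $1$-Lipschitz, so $\psi\circ\phi\le\mathrm{ramp}_{t,b}$. Concatenating the walks for $\phi$ and $\psi$ proves the first condition.

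For the second condition, split a walk into its two halves, and take the pieces $\phi$ and $\psi$ that the old summaries provide. Let their knees be $(t,b)$ and $(t',b')$. The map $\psi\circ\phi$ is pointwise at most the map of the walk, so it is not identically $\infty$. Direct substitution gives
$$\psi\circ\phi=\begin{cases}
\mathrm{gate}_{t,\,\psi(b)}&\text{if }\phi\text{ is a gate},\\
\mathrm{ramp}_{t,\,\psi(b)}&\text{if both are ramps and }b\ge t',\\
\mathrm{ramp}_{\phi^{-1}(t'),\,b'}&\text{if both are ramps and }b<t',\\
\mathrm{gate}_{\phi^{-1}(t'),\,b'}&\text{if }\phi\text{ is a ramp and }\psi\text{ is a gate}.
\end{cases}$$
In the first two cases, the bundle of $\phi$ produces this map or a smaller one. In the last two cases, the bundle of $\psi$ does. The price grows by a factor of at most $1+\delta$ in the choice of a level, and by the same factor when the list is rounded. This proves the claim.

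A dyadic interval of length $2^d$ thus gets a $(1+\delta)^{2d}$-summary with $3\cdot2^d$ bundles. The intervals of any one length take total time $O(mL^2)$.

To compute $J_I(x)$, make a forward query at $x$ and consider the classes with the initial state prescribed in Step 1. Return the level and the answer of each such class, omitting infinite answers and positive answers with final state $\downarrow$. By Step 1, this is a $(1+\delta)^{2d+1}$-approximation, and $d\le\ell-1$. □

We now restore the capacities for upward flow. Suppose that we know a run to $k$ of price $\lambda_k$. If a relaxed run has already paid $\lambda_k$ and overloads the edge above $k$, we can replace its first $k$ moves by the known run. This repair costs nothing. So a run that has paid enough can safely cross a whole interval using Lemma 2.

**Algorithm SWEEP.**

Set $Y_0=\{(0,0)\}$ and $\lambda_0=0$. For $j=1,\dots,m$:

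1. For each dyadic interval $(i,j]$, each $(\rho,x)\in Y_i$ with $\rho\ge\lambda_{j-1}$, and each $(\pi,y)\in J_{(i,j]}(x)$ with $y\le u_j$, form the candidate $(\rho+\pi,y)$.
2. If there is no candidate, return the empty set. Otherwise, let $\lambda_j$ be the least price of a candidate.
3. Replace each candidate price $\rho'$ by $\lambda_j+\langle\rho'-\lambda_j\rangle$. Form $Y_j$ by keeping the smallest value for each price.

Return $Y_m$. □

**Lemma 3** *The output of SWEEP $e^{8\ell\delta}$-approximates the set of prices and final values of runs to $m$. The running time, including preprocessing, is $O(mL^2\ell)$. A run that dominates a given output pair can be found in time $O(m\ell)$.*

**Proof:** Each $Y_j$ has at most $L$ pairs, so the sweep spends time $O(L^2)$ per dyadic interval. Note that $\lambda_0\le\lambda_1\le\cdots$ and that $\lambda_j$ is the least price in $Y_j$.

*Soundness.* We show by induction on $j$ that every candidate at $j$ is dominated by a run to $j$. Suppose that $(\rho+\pi,y)$ comes from $(\rho,x)\in Y_i$. Lemma 2 gives a relaxed run over $(i,j]$ from $x$, with price at most $\pi$ and final value at most $y\le u_j$.

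If this relaxed run violates no capacity, append its moves to a run that dominates $(\rho,x)$. By monotonicity, the result is the required run.

Otherwise, let $k$ be the last vertex at which its value exceeds $u_k$. Then $i<k<j$. By induction there is a run to $k$ of price at most $\lambda_k\le\lambda_{j-1}\le\rho$, and its final value is at most $u_k$. Append the moves of the relaxed run after $k$. They now start from a smaller value, so they are all permitted and end at a value at most $y$. The total price is at most $\rho+\pi$.

*Completeness.* Fix a run to $m$ with values $x_j^*$ and price $\rho^*$. Let $\rho^*(i,j]$ be the price of its moves in $(i,j]$, and put $\gamma=(1+\delta)^{2\ell}$. Using intervals of length one, Lemma 2 and monotonicity show that every $Y_j$ contains a value at most $x_j^*$. In particular, every $\lambda_j$ is defined.

We construct positions $0=j_0<j_1<\dots<j_N=m$ and pairs $(\rho_q,x_q)\in Y_{j_q}$ with $x_q\le x^*_{j_q}$, starting from $(0,0)$. Let $(j_q,j_{q+1}]$ be the longest dyadic interval that starts at $j_q$ and satisfies $\lambda_{j_{q+1}-1}\le\rho_q$. The interval of length one always qualifies.

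By monotonicity and Lemma 2, there is a candidate at $j_{q+1}$ whose value is at most $x^*_{j_{q+1}}$ and whose price lies between $\rho_q$ and $\rho_q+\gamma\rho^*(j_q,j_{q+1}]$. Let $(\rho_{q+1},x_{q+1})$ be the pair kept for its rounded price. Then
$$\rho_q\le\rho_{q+1}\le\rho_q+\gamma\rho^*(j_q,j_{q+1}]+\delta(\rho_{q+1}-\lambda_{j_{q+1}}).$$
Summing over $q$ gives
$$\rho_N\le\gamma\rho^*+\delta\sum_{q=1}^N(\rho_q-\lambda_{j_q}).\tag{1}$$

We claim that any number $z$ lies in at most $2\ell+1$ of the ranges $[\lambda_{j_q},\rho_q)$. Both endpoints are nondecreasing in $q$, so the ranges containing $z$ have consecutive indices $q_1,\dots,q_2$. Put $I=(j_{q_1},j_{q_2}]$. For $q_1\le q<q_2$, every dyadic interval $(j_q,j]\subseteq I$ qualifies at step $q$, because
$$\lambda_{j-1}\le\lambda_{j_{q_2}}\le z<\rho_q.$$
The interval chosen at step $q$ lies in $I$, so it is the longest dyadic interval in $I$ that starts at $j_q$. The chosen intervals therefore partition $I$ into its maximal dyadic subintervals. There are at most two of these of each length, so $q_2-q_1\le2\ell$. This proves the claim.

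All the ranges lie in $[0,\rho_N)$, so the sum in (1) is at most $3\ell\rho_N$. Since $3\ell\delta\le1/2$,
$$\rho_N\le\frac{\gamma\rho^*}{1-3\ell\delta}\le e^{8\ell\delta}\rho^*.$$

*Recovery.* With each new pair or triple, store pointers to the objects that produced it. A piece over $I$ then unfolds into a walk in time $O(|I|)$. Follow the soundness proof backward from $m$. It visits each position $j$ at most once, and there it unfolds and evaluates one walk over a dyadic interval ending at $j$. The total length of all dyadic intervals is at most $m\ell$. □

It remains to scale the prices and put the paths together.

**Algorithm AUGMENT.**

Input: an instance of the network augmentation problem, and $0<\epsilon\le1$.

1. By binary search with the linear-time test, find the least $P\in\{0\}\cup\{p_v\}$ such that the links of price at most $P$ suffice. If there is none, report infeasibility. If $P=0$, return the solution found.
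2. Put $K=\epsilon P/(3n)$ and replace each $p_v$ by $\lceil p_v/K\rceil$.
3. Process the heavy paths of $T-r$ from the bottom up. For each vertex $v$ of the current path, evaluate the product defining $(G_v,H_v)$, using the tables already computed for its light children. Multiply in a balanced binary order, rounding every factor and every intermediate product. Then run SWEEP to obtain the table of the top vertex of the path.
4. Choose a cheapest pair in the table of each child of $r$. Recover the corresponding links, and compute a routing that uses only these links. □

**Theorem 2** *Algorithm AUGMENT is a deterministic $(1+\epsilon)$-approximation for the network augmentation problem on trees. Its running time is $O(n\epsilon^{-2}\log^7n)$.*

**Proof:** The choice of $P$ gives $P\le\mathrm{OPT}\le nP$. The optimum after scaling therefore satisfies
$$\mathrm{OPT}'\le\mathrm{OPT}/K+n\le4n^2/\epsilon=M/2.$$

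Suppose that the tables of all light children $w$ along a path $\alpha$-approximate the sets $F_w$. A balanced product has depth at most $\ell$, so the computed tables approximate $G_v$ and $H_v$ within a factor $\alpha(1+\delta)^{\ell+1}\le\alpha e^{2\ell\delta}$.

Moves are monotone and their prices add. So by Lemma 1 and induction along the path, the runs that use these tables approximate $F_v$ within the same factor, for every $v$ on the path. By Lemma 3, the table of the top vertex is an $\alpha e^{10\ell\delta}$-approximation.

Passing to a light child at least halves the size of the subtree, so a downward path meets at most $\ell$ heavy paths. The tables of the children of $r$ thus have approximation factor at most
$$e^{10\ell^2\delta}=e^{\epsilon/6}\le1+\epsilon/3.$$
The chosen pairs have total price at most $(1+\epsilon/3)\mathrm{OPT}'\le M$, so none of them was discarded. By soundness they yield partial solutions. Negative values can be raised to zero as in Lemma 1, which gives a solution. Its original price is at most
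$$K(1+\epsilon/3)\mathrm{OPT}'\le(1+\epsilon/3)^2\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$

Steps 1, 2 and 4 take time $O(n\log n)$. The $O(n)$ products take time $O(nL^2)$. The heavy paths are disjoint, so their sweeps take total time $O(nL^2\ell)=O(n\epsilon^{-2}\log^7n)$. □

## 4 Maximizing throughput within a budget

We begin with partial service. Here prices must be kept exact, but flow values may be rounded, and a balanced decomposition is enough.

A *cluster* is a subtree $C$ with at least one edge in which at most two vertices are incident to edges outside $C$. These vertices form its boundary $\partial C$. By [1], we can build in time $O(n\log n)$ a binary hierarchy of clusters of height $d=O(\log n)$. Its leaves are the edges of $T$ and its root is $T$. Each internal node is the edge-disjoint union of its two children.

Add a source with an arc of capacity $s_v$ to each $v\ne r$. Assign this arc and the link of $v$ to the edge above $v$. A *configuration* of a cluster orients or discards each of its edges, and buys some of the links assigned to them. Each vertex may have at most one outgoing arc, and $r$ may have none. Arcs entering $r$ are redirected to a separate sink. The best throughput of a configuration of $T$ is then the capacity of its minimum source–sink cut.

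The *signature* of a configuration of $C$ records which boundary vertices have an outgoing arc. For each $X\subseteq\partial C$, it also records the least capacity $\kappa_C(X)$ of a cut whose source side meets $\partial C$ in $X$. If $C$ has children $C_1,C_2$, then their signatures determine whether two configurations are compatible. They also determine the signature of the union, since
$$\kappa_C(X)=\min_{\substack{Y\subseteq\partial C_1\cup\partial C_2\\ Y\cap\partial C=X}}\bigl(\kappa_{C_1}(Y\cap\partial C_1)+\kappa_{C_2}(Y\cap\partial C_2)\bigr).\tag{2}$$

As in [3], let $D$ be the largest amount that a single vertex can send within the budget, so that $D\le\mathrm{OPT}\le nD$. A simple path to $r$ uses at most one link. Hence one widest-path computation, with the links of price at most $B$, finds $D$ in time $O(n\log n)$. We may assume $D>0$.

**Algorithm PARTIAL.**

1. Cap all demands and capacities at $nD$. Put $\theta=\epsilon D/(4n)$ and $\beta=1+\epsilon/(2d+2)$.
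2. Compute signatures from the bottom of the hierarchy up, using (2) at internal nodes. At every cluster, round each cut value down to $\{0\}\cup\{\theta\beta^i:i\ge0\}$. Keep a cheapest configuration for each rounded signature.
3. Among the retained configurations of $T$ with price at most $B$, take one with the largest rounded cut value, and return its maximum flow. □

**Theorem 3** *Algorithm PARTIAL is a $(1-\epsilon)$-approximation for the budgeted problem with partial service on trees. Its running time is $n\epsilon^{-8}\,\mathrm{polylog}(n/\epsilon)$.*

**Proof:** Step 1 does not change the optimum. The rounded signature of a union depends only on the rounded signatures of its parts. So Step 2 finds the exact minimum price of every attainable rounded signature.

One rounding turns $z$ into a number between $z/\beta-\theta$ and $z$, and there are fewer than $2n$ clusters. By induction using (2), a configuration of $T$ with throughput $z$ has a rounded cut value between $z/\beta^{d+1}-2n\theta$ and $z$. The output therefore has throughput at least $(1-\epsilon/2)\mathrm{OPT}-\epsilon D/2\ge(1-\epsilon)\mathrm{OPT}$.

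Cut values are at most $3n^2D$, so there are $R=O(\epsilon^{-1}\log n\log(n/\epsilon))$ rounded values. Each cluster has $O(R^4)$ signatures, and a merge examines $O(R^8)$ pairs of them. Configurations are stored by pointers. The final configuration is a forest, and its maximum flow is found in linear time. □

We turn to all-or-nothing service. If prices and profits are polynomially bounded integers, Lemma 1 solves the problem exactly in polynomial time. Record the profit as an extra additive coordinate. Let the first factor of $(G_v,H_v)$ offer two choices: demand $s_v$ with profit $\omega_v$, or demand $0$ with profit $0$. For each price and profit, keep the smallest value. We call this the *exact program*.

Rounding prices may cause the budget to be exceeded. We arrange that giving up any one of $k$ guessed links pays for the excess.

**Algorithm ALL-OR-NOTHING.**

Put $k=\lceil1/\epsilon\rceil+1$ and $\eta=\epsilon^2/2$. For each positive $W\in\{\omega_v\}$, and each set $A$ of at most $k$ links of positive price with total price $p(A)\le B$, do the following.

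1. Forbid serving vertices with $\omega_v>W$. Give every other vertex the profit $\lfloor n\omega_v/(\eta W)\rfloor$.
2. If $|A|<k$, allow only the links in $A$ and the links of price zero. Make them all free, and run the exact program.
3. If $|A|=k$, let $P$ be the least price in $A$.
   - (a) Make the links in $A$ free. Forbid all other links with $p_v>P$, and give each remaining link the price $\lfloor np_v/P\rfloor$.
   - (b) Run the exact program with budget $n(B-p(A))/P$.
   - (c) Find the link of $A$ whose routed vertices have the least total original profit. Give up this link and stop serving those vertices.

Return the most profitable solution found, or the empty solution if all profits are zero. □

**Theorem 4** *Algorithm ALL-OR-NOTHING is a $(1-\epsilon)$-approximation for the budgeted all-or-nothing problem on trees, with arbitrary nonnegative profits. It respects the budget and all capacities, and it runs in time $n^{1/\epsilon}\,\mathrm{poly}(n,1/\epsilon)$.*

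**Proof:** There are at most $n^{k+1}$ choices of $W$ and $A$. Rounded prices are at most $n$, and rounded profits are at most $n/\eta$. This gives the running time.

Demands and capacities are never rounded, and removing demands preserves feasibility. Step 2 spends at most $p(A)\le B$. In Step 3(b), the links used outside $A$ have original price at most $B-p(A)+P$, since rounding loses less than $P/n$ on each. After Step 3(c), the links kept from $A$ cost at most $p(A)-P$. So every solution found is within budget.

Fix an optimal solution of positive profit, and let $W$ be the largest profit of a vertex it serves. Let $A$ consist of its $k$ most expensive links of positive price, or of all such links if there are fewer than $k$. For this choice, the optimal solution is feasible in the exact program. The program therefore returns a solution of original profit at least $\mathrm{OPT}-\eta W\ge(1-\eta)\mathrm{OPT}$.

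By confluence, each vertex is routed through at most one link. So Step 3(c) loses at most a $1/k$ fraction of the profit. Finally,
$$\eta+\frac1k\le\frac{\epsilon^2}{2}+\frac{\epsilon}{1+\epsilon}\le\epsilon,$$
and hence $(1-\eta)(1-1/k)\ge1-\epsilon$. □

## 5 Conclusion and open problems

Both tree problems for which Bhatia et al. gave an FPTAS have schemes that are near-linear in the size of the tree. Their all-or-nothing problem has a PTAS, and under ETH its exponent $\Theta(1/\epsilon)$ is optimal up to a constant factor.

We do not know the best dependence on $\epsilon$ in Theorems 2 and 3. In particular, it is open whether the minimum cost problem can be approximated in time $(n/\epsilon)\,\mathrm{polylog}(n/\epsilon)$.
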